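# DEPENDENCE AS TOLERANCE IN ANYTIME-VALID TESTING: WHEN A CERTIFICATE CAN BE DROPPED, AND WHAT IT IS WORTH WHEN IT CANNOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tests that pool evidence from $n$ data streams usually assume independence, or a dependency graph $D$ that certifies part of it. We determine what this assumption is worth for bounded, finite-valued scores under a conditional-mean null. Call a test *$\eta$-tolerant* if it keeps its level when the scores are read one at a time and each conditional mean may be as large as $\eta$. We convert every $\eta$-tolerant test of level $\alpha$ into a test that is valid under *arbitrary* dependence. On every alternative with independent i.i.d. streams, the new test stops $O(\log(1/\alpha)/\eta)$ rounds later, at a small cost in power and in the exponent of the level. No constant depends on $n$. A converse holds, so such alternatives can be detected by round $(1+o(1))T$ with no dependence assumption if and only if they can be detected with some tolerance $\eta\gg1/T$. For exchangeable non-negative signals, mixtures of independent-set products lower the required tolerance to $1/(\alpha(D)T)$, and no further, provided the clique cover number of $D$ is comparable to its Turán bound. On these graphs we find the exact boundary for detecting sparse anomalies among $\pm1$ streams, over all valid tests. It is a one-parameter family that runs from the Bonferroni boundary to the Ingster–Donoho–Jin boundary. Some condition on the graph is needed: two perfect graphs with equal independence and chromatic numbers can have different boundaries.

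## 1 INTRODUCTION

An auditor who watches many streams wants to raise an alarm quickly when some of them drift. False alarms must stay rare however long the audit runs, so the alarm time $\tau$ must satisfy

$$\sup_{P\in\mathcal P}P(\tau<\infty)\le\alpha. \tag{1}$$

The null $\mathcal P$ must say something about how the streams depend on one another. Bharti et al. (2026) study products of evidence across streams. Anonymous (2027) assume only a dependency graph $D$ and multiply over its independent sets. Under a homogeneous signal, their best product grows $\alpha(D)$ times as fast as a single stream, where $\alpha(D)$ is the independence number.

These results compare particular rules. They leave open whether the assumption is needed: *how much later does the best test that assumes nothing stop?* One-round growth rates against a known alternative do not settle this, because with many streams much of the time is spent finding out where the signal is.

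We answer the question by a reduction that treats the test as a black box. Arbitrary dependence permits an obvious null: give all streams a small positive bias, and offset it with a rare round in which all of them fall together. When the streams under the alternative are independent and stationary, we show that, to first order, this is the *only* obstruction.

**Contributions.**

1. **Any tolerant test can drop its certificate** (§3). For alternatives that are i.i.d. in time and independent across streams, or across known blocks, the extra delay is of order $\log(1/\alpha)/\eta$, whatever $n$ is (Theorem 2).
2. **A graph divides that delay** (§4). For exchangeable non-negative signals, a graph of average degree $\bar d$ divides it by $n/(1+\bar d)$ (Theorem 3).
3. **An equivalence** (§5). Arbitrary dependence amounts to a tolerance of $1/T$. On graphs whose clique cover number is $O(n/(1+\bar d))$, certified betting amounts to a tolerance of $1/(\alpha(D)T)$ (Theorem 5).
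4. **The exact sparse detection boundary** (§6) for $\pm1$ streams on those graphs, including the case of no certificate (Theorem 6). Outside that class $\alpha(D)$ does not determine the answer (Proposition 7).

## 2 SETUP

Round $t$ reveals $Z_t\in\mathcal Z^n$, where $\mathcal Z\subset[-1,1]$ is finite and contains $\pm1$. No constant depends on $\mathcal Z$. Write $\mathcal F_t$ for the history. A *test* is a stopping time, possibly randomised, and its *level* is defined by (1).

**Three nulls.** Let $D$ be a graph on $V=\{1,\dots,n\}$, with $n\ge2$.

- The *graph null* $\mathcal P_0(D)$ is that of Anonymous (2027). Given $\mathcal F_{t-1}$, every $Z_{v,t}$ has mean at most $0$, and any two disjoint vertex sets with no edge between them carry independent subvectors.
- The *ordered null* $\mathcal P(D)\supseteq\mathcal P_0(D)$ requires only that
$$\mathbb E\big[Z_{v,t}\mid\mathcal F_{t-1},\,(Z_{u,t})_{u<v,\;u\not\sim v}\big]\le0 .$$
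For the complete graph both nulls allow arbitrary dependence, and we call this null $\mathcal P_{\rm all}$.
- The *tolerant null* $\mathcal S_\eta$, for $\eta\in(0,1)$, uses an ordered partition of $V$ into *blocks*. It requires that
$$\mathbb E\big[Z_{v,t}\mid\mathcal F_{t-1},\ \text{round-}t\text{ scores of earlier blocks}\big]\le\eta .$$

Blocks are single streams, except in statements about $\mathcal P_{\rm all}$, which allow any partition.

**Certified processes.** Following Anonymous (2027), a *certified process* has $W_0=1$ and
$$W_t=W_{t-1}\sum_Iq_t(I)\prod_{v\in I}(1+\lambda_{v,t}Z_{v,t}).$$
Here $q_t$ is a predictable distribution on the independent sets of $D$, and $\lambda_{v,t}\in[0,1]$ is predictable. Removing the factors of each product from last to first shows that $W$ is a supermartingale under $\mathcal P(D)$. By Ville's inequality, rejecting when $W_t\ge e^b$ has level $e^{-b}$.

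**Alternatives.** An alternative is *stationary* if its rounds are i.i.d. and its blocks are independent. The law within a block is arbitrary. An alternative is *exchangeable* if it first draws laws $(Q_1,\dots,Q_n)$ with non-negative means from a permutation-invariant prior, and then draws all $Z_{v,t}\sim Q_v$ independently.

**Two graph constants.** Let $\bar\chi(D)$ be the least number of cliques that partition $V$. Let $A(D)=n/(1+\bar d)$, where $\bar d$ is the average degree. By Turán's theorem, $A(D)\le\alpha(D)\le\bar\chi(D)$. The three agree up to a constant factor for equal clusters, $m$-dependent sequences, two-way clustering and graphs of bounded average degree.

**Proposition 1** (Valid tests are tolerant)**.** *If $\tau$ has level $\alpha$ for $\mathcal P(D)$, then for every $T$ and every $S\in\mathcal S_\eta$,*
$$S(\tau\le T)\le\alpha\,(1+\eta)^{\bar\chi(D)T}.$$
*If $\tau$ has level $\alpha$ only for $\mathcal P_0(D)$, the bound holds for those $S\in\mathcal S_\eta$ under which the streams are conditionally independent given the past.*

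This is the easy direction: in each round, let each clique fall to $-1$ with probability $\eta/(1+\eta)$. All proofs are in Appendix A.

## 3 WHEN A CERTIFICATE CAN BE DROPPED

In the next two theorems, fix $a\ge1$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, and put

$$b=(1-2\varepsilon)\,a-130\,\varepsilon^{-3}\log(3/\delta). \tag{2}$$

**Theorem 2** (Dropping the certificate)**.** *Let $\tau$ be a non-randomised test of level $e^{-a}$ for $\mathcal S_\eta$. There is a test supermartingale $W$ for $\mathcal P_{\rm all}$ such that, for every stationary alternative $Q$ and every $T$,*
$$Q(W_t\ge e^b)\ \ge\ Q(\tau\le T)-\delta\qquad\text{for all }t\ge T+\frac{25\,a}{\varepsilon\eta}.$$

One process serves all alternatives and all horizons. The test $\tau$ is arbitrary and may learn the location and shape of the signal in any way.

*Proof sketch.* We first write $\tau$ as a gambler who bets on one block after another and pays a fee of $\eta$ per unit staked. Under arbitrary dependence we face two restrictions that this gambler does not. Our bets cannot react to earlier scores in the same round, and our stakes in a round must total at most $1$.

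We meet the first by copying the gambler's bets two rounds late, on fresh data with the same law. We meet the second by spreading a heavy round of bets over several rounds. The resulting delay is proportional to the total stake.

The fee bounds that delay. Once the total stake reaches $2a/\eta$, a gambler who is still solvent has paid so much that a copy who pays no fee has already won. Finally, adding bets rather than multiplying them loses a squared-mean term, which we recover by rescaling each bet using one further round of data. □

## 4 WHAT THE GRAPH BUYS: A SMALLER TOLERANCE

A graph relaxes the limit on stakes. Non-adjacent streams can be staked simultaneously, so the limit applies to each neighbourhood separately.

**Theorem 3** (Certified conversion)**.** *Let $D$ be any graph, and let $\tau$ be a non-randomised test of level $e^{-a}$ for $\mathcal S_\eta$. There is a certified process $W$, which uses one random permutation drawn at time $0$, such that for every exchangeable alternative $Q$ and every $T$,*
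$$Q(W_t\ge e^b)\ \ge\ Q(\tau\le T)-\delta\qquad\text{for all }t\ge T+1+\frac{288\,a}{\delta\varepsilon^2\,\eta\,A(D)}.$$

The weights $q_t$ form a hard-core distribution whose activities come from the copied stakes. Exchangeability spreads those stakes evenly over the graph.

*Remark 4* (The delays have the right order). Let all streams be independent and $\pm1$ with mean $2\eta\le1/2$, and let $n\ge8a/\eta^2$. Reject in round one if $\sum_vZ_{v,1}\ge3n\eta/2$. By the Azuma–Hoeffding inequality, this test has level $e^{-a}$ for $\mathcal S_\eta$ and power at least $1-e^{-a}$. By Proposition 1 with tolerance $2\eta$, a test of level $e^{-b}$ for $\mathcal P_0(D)$ needs at least $(b-\log2)/(2\eta\bar\chi(D))$ rounds to reach power $1/2$.

## 5 DEPENDENCE IS TOLERANCE

Let $n\to\infty$ and $T=T_n\to\infty$. Families $\mathcal Q_n$ of alternatives are *detectable by $T$* under a null if there are tests $\tau_n$, with levels tending to $0$, such that
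$$\inf_{Q\in\mathcal Q_n}Q\big(\tau_n\le(1+o(1))T\big)\to1 .$$

**Theorem 5** (Equivalence)**.**

1. *Families of stationary alternatives are detectable by $T$ under $\mathcal P_{\rm all}$ if and only if they are detectable by $T$ under $\mathcal S_\eta$ for some $\eta=\eta_n$ with $\eta T\to\infty$.*
2. *Suppose $\bar\chi(D)=O(A(D))$. Families of exchangeable alternatives are detectable by $T$ under $\mathcal P(D)$ if and only if they are detectable by $T$ under $\mathcal S_\eta$ for some $\eta$ with $\eta\,\alpha(D)\,T\to\infty$. When they are, a certified process detects them.*
3. *If, in part 2, each family is a single alternative with $\pm1$ scores and i.i.d. means, then $\mathcal P(D)$ may be replaced by $\mathcal P_0(D)$.*

The horizon is the same on both sides to first order, so sharp detection thresholds transfer with their constants. Part 3 is also a completeness statement: in that setting, no test valid under the graph null detects anything that mixtures of independent-set products miss.

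## 6 SPARSE ANOMALIES: THE EXACT BOUNDARY

Let the scores be $\pm1$. Each stream is anomalous independently with probability $n^{-\beta}$, where $0<\beta<1$. Anomalous streams have mean $\mu$, and the others have mean $0$. Assume $\mu\to0$ and $\mu=n^{-\zeta+o(1)}$ with $\zeta\ge0$. Call this exchangeable alternative $Q$, and put $T_r=\lfloor2r\log n/\mu^2\rfloor$. Define

$$\rho(\beta,\kappa)=\Big(\sqrt{1-2u_*}-\sqrt{1-\beta-u_*}\Big)^2,\qquad u_*=\min\big\{\kappa,\ \beta,\ (\tfrac32-2\beta)_+\big\}. \tag{3}$$

**Theorem 6** (Certified detection boundary)**.** *Suppose $A(D)$ and $\bar\chi(D)$ are both $n^{\nu+o(1)}$.*

1. *If $0<r<\rho(\beta,\nu+\zeta)$, every test of level $\alpha$ for $\mathcal P_0(D)$ has $Q(\tau\le T_r)\le\alpha+o(1)$.*
2. *If $r>\rho(\beta,\nu+\zeta)$, some certified process, depending on $(\beta,\mu,r)$, has $W_{T_r}\to\infty$ in $Q$-probability.*

The case $\nu=0$ includes having no certificate. At $\kappa=0$, formula (3) gives the Bonferroni boundary $(1-\sqrt{1-\beta})^2$. For $\kappa\ge1/2$ it gives the boundary known for independent streams (Ingster, 1997; Donoho & Jin, 2004). That boundary is $0$ for $\beta\le1/2$, is $\beta-1/2$ up to $\beta=3/4$, and equals the Bonferroni value beyond.

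The graph therefore enters only through $\alpha(D)/\mu=n^{\nu+\zeta+o(1)}$. With no certificate and $\mu=n^{-o(1)}$, no test improves on the Bonferroni constant at any sparsity. Once $\alpha(D)/\mu\ge\sqrt n$, assuming full independence would not improve the constant.

### 6.1 THE INDEPENDENCE NUMBER IS NOT ENOUGH

**Proposition 7** (A certificate that leaves the boundary unchanged)**.** *Let $D$ be complete multipartite with equal parts of size $n^{\nu+o(1)}$, where $\nu\le2(\beta-\zeta-\rho(\beta,\zeta))$. Then both parts of Theorem 6 hold with the no-certificate boundary $\rho(\beta,\zeta)$ in place of $\rho(\beta,\nu+\zeta)$.*

For example, take $\beta=1/2$ and $\zeta=0$, and compare $\sqrt n$ disjoint cliques of size $\sqrt n$ with the complement of that graph. Both are perfect and vertex-transitive, with independence, chromatic and Lovász numbers all equal to $\sqrt n$. The first permits detection in $o(\log n/\mu^2)$ rounds. The second requires $(3-2\sqrt2+o(1))\log n/\mu^2$ rounds, the same as no certificate.

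## 7 RELATED WORK

Certified processes, and the question of their value, are due to Anonymous (2027). Bharti et al. (2026) bound the stopping times of product, average and balanced rules. Under arbitrary dependence, weighted averages are the only admissible way to merge e-values (Vovk & Wang, 2021; Wang, 2025). Theorem 2 uses only such an average in each round, and obtains its power by choosing the weights over time. The growth rate of these linear bets is related to the covariance in arXiv:2612.14533. We know of no earlier conversion that applies to arbitrary tests.

The tolerant null is a one-sided form of the source model of Santha & Vazirani (1986). Hiding a bias behind a rare event, as in Proposition 1, goes back to Bahadur & Savage (1956); arXiv:2612.45183 uses it as an obstruction in high-dimensional mean testing. Lemma 8 is a finite-state optional decomposition (Föllmer & Kramkov, 1997), and related representations of tests appear in Ramdas et al. (2020) and Vovk & Wang (2024). The hard-core model is a standard tool for dependency graphs (Scott & Sokal, 2005).

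The endpoints of (3) are classical (Ingster, 1997; Donoho & Jin, 2004). Sequential versions of sparse detection include Gong et al. (2024) and Pérez-Ortiz & Castro (2025). Hall & Jin (2010) treat structured Gaussian correlation. In Theorem 6, by contrast, the level must hold for every dependence that the graph allows.

## 8 DISCUSSION AND LIMITATIONS

For stationary alternatives, a certificate protects only those detections that a bias of order $1/T$ could explain away. Every other detection survives without it.

The limits of this conclusion are as follows.

- The nulls are conditional on the past. A null that also requires i.i.d. rounds is smaller, and our lower bounds do not cover it.
- The alternatives have independent streams or blocks, with laws that do not change over time.
- The level is preserved only to first order in its exponent, and the constants are large.
- We make no claim that the mixture in Theorem 3 can be computed efficiently.
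- We do not identify the parameter that replaces $\alpha(D)$ on general graphs. Proposition 7 shows that it is none of the usual ones.

## REFERENCES

Anonymous. Graph-certified anytime-valid testing: What a dependency graph buys, and what certification costs. Submission to ICLR, 2027.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

B. Bharti, A. Pal, and J. Sulam. Global sequential testing for multi-stream auditing. arXiv:2602.21479, 2026.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

H. Föllmer and D. Kramkov. Optional decompositions under constraints. *Probability Theory and Related Fields*, 109, 1997.

T. Gong, A. Kipnis, and Y. Xie. Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597, 2024.

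P. Hall and J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics*, 38, 2010.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

M. F. Pérez-Ortiz and R. M. Castro. Anytime-valid tests for sparse anomalies. Preprint, 2025.

A. Ramdas, J. Ruf, M. Larsson, and W. M. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.

M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33, 1986.

A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.

V. Vovk and R. Wang. E-values: Calibration, combination and applications. *Annals of Statistics*, 49, 2021.

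V. Vovk and R. Wang. Merging sequential e-values via martingales. *Electronic Journal of Statistics*, 18, 2024.

R. Wang. The only admissible way of merging arbitrary e-values. *Biometrika*, 112, 2025.

*Multivariate betting: Leveraging the covariance for sequential mean testing.* arXiv:2612.14533.

*When does covariance adjustment cost power in high-dimensional two-sample mean tests?* arXiv:2612.45183.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

Partition $V$ into $\bar\chi$ cliques. Choose transition kernels for $S$ that satisfy the tolerance constraint at every history, by outputting $-1$ after histories of probability zero.

Define $P$ round by round. Given the observed history, draw $Z'$ from the kernel of $S$. Independently, let each clique *fail* with probability $\eta/(1+\eta)$. Output $-1$ on failed cliques and $Z'$ elsewhere.

Fix $v$. Condition on the history, on the coordinates of $Z'$ in earlier blocks, and on which of the other cliques fail. This determines the scores of all earlier non-neighbours of $v$, since they lie in other cliques. The conditional mean of $Z_{v,t}$ is at most
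$$\frac1{1+\eta}\,\eta-\frac\eta{1+\eta}=0.$$
Hence $P\in\mathcal P(D)$.

If the kernels of $S$ are product measures, the cliques are conditionally independent under $P$. Two disjoint sets with no edge between them meet disjoint collections of cliques, so in this case $P\in\mathcal P_0(D)$.

Every path of length $T$ has $P$-probability at least $(1+\eta)^{-\bar\chi T}$ times its $S$-probability. The bound follows. □

### A.2 FROM A TOLERANT TEST TO BETS

A *step* $j$ reads one block in one round. Write $Z_j$ for the vector read at that step, and $|\cdot|$ for the $\ell_1$ norm.

**Lemma 8.** *Let $\tau$ be non-randomised with level $e^{-a}$ for $\mathcal S_\eta$. There are vectors $\lambda_j\ge0$ with $|\lambda_j|<1$, each determined by the steps before $j$, such that*
$$M_j=\prod_{i\le j}\big(1+\langle\lambda_i,Z_i\rangle-\eta|\lambda_i|\big)$$
*is always at least $1/2$, and is at least $e^a/2$ at the end of round $\tau$.*

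*Proof.* For a finite sequence of steps $h$, let $U(h)$ be the supremum of the probability of $\{\tau<\infty\}$ over continuations of $h$ that obey the tolerance constraint. Then $U(\varnothing)\le e^{-a}$, and $U=1$ once $\tau$ has occurred.

Pasting near-optimal continuations gives $\sum_zp(z)U(hz)\le U(h)$ for every law $p$ on the next block with all means at most $\eta$. By linear programming duality there is a vector $H(h)\ge0$ with
$$U(hz)\le U(h)+\langle H(h),z-\eta\mathbf 1\rangle\quad\text{for all }z.$$

Put $X(\varnothing)=e^{-a}$ and $X(hz)=X(h)+\langle H(h),z-\eta\mathbf 1\rangle$. By induction, $X\ge U\ge0$. Take $M=(1+e^aX)/2$ and $\lambda=e^aH/(2M)$. Positivity of $M$ after the outcome $z=-\mathbf 1$ gives $(1+\eta)|\lambda|<1$. □

Let $\Lambda_j=\sum_{i\le j}|\lambda_i|$. Let $J$ be the first step at which $M_j\ge e^a/2$ or $\Lambda_j\ge2a/\eta$, and set all later stakes to zero. Step $J$ occurs no later than round $\tau$. When $J<\infty$,

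$$\log M_J+\eta\Lambda_J/2\ge a-\log2,\qquad\Lambda_J\le3a/\eta. \tag{4}$$

Put $\gamma=1-\varepsilon$, $K=64/\varepsilon^3$, $L=\log(3/\delta)$ and $f(y)=\gamma^{-1}\log(1+\gamma y)$. For $|y|\le s<1$,

$$\log(1+y)\le f(y)-\frac{\varepsilon y^2}8,\qquad|f(y)|\le\frac{|y|}\varepsilon,\qquad y-\frac{y^2}{2\varepsilon}\le f(y)\le y-\frac{\gamma y^2}{2(1+s)}. \tag{5}$$

These follow by integrating from $0$ to $y$, using $\varepsilon\le1+\gamma w\le1+s$ and
$$f'(w)=\frac1{1+\gamma w}=\frac1{1+w}+\frac{\varepsilon w}{(1+w)(1+\gamma w)}=1-\frac{\gamma w}{1+\gamma w}.$$

Under a stationary alternative, hold $\lambda_j$ fixed and let $Z$ be a fresh draw of the block read at step $j$. Define
$$d_j=\mathbb E\langle\lambda_j,Z\rangle,\qquad q_j=\mathbb E\langle\lambda_j,Z\rangle^2,\qquad g_j=\mathbb Ef(\langle\lambda_j,Z\rangle).$$

**Lemma 9.** *Outside an event of probability $\delta/3$, if $J<\infty$ then*
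$$\sum_{j\le J}\big(g_j-\varepsilon q_j/16\big)\ge a-\log2-KL.$$

*Proof.* Let $y_j=\langle\lambda_j,Z_j\rangle$ and $X_j=f(y_j)-\varepsilon y_j^2/8$. By concavity and $1+y_j\le2$,
$$\log(1+y_j-\eta|\lambda_j|)\le\log(1+y_j)-\eta|\lambda_j|/2.$$
Together with (4) and (5), this gives $\sum_{j\le J}X_j\ge a-\log2$.

Also $|X_j|\le2|y_j|/\varepsilon\le K$. Since $e^w\le1+w+w^2$ for $|w|\le1$,
$$\mathbb E\big[e^{X_j/K}\mid\text{earlier steps}\big]\le1+\frac{g_j-\varepsilon q_j/8}K+\frac{4q_j}{\varepsilon^2K^2}\le\exp\Big(\frac{g_j-\varepsilon q_j/16}K\Big).$$
Apply Ville's inequality to the supermartingale $\exp\big(K^{-1}\sum_j(X_j-g_j+\varepsilon q_j/16)\big)$. □

### A.3 PROOF OF THEOREM 2

**Construction.** Let $c=\varepsilon/8$. Collect the stakes of round $t$ in a vector $\lambda^{(t)}\in\mathbb R_+^n$. Cut it into $k_t=\max\{1,\lceil|\lambda^{(t)}|/c\rceil\}$ equal *pieces* $\lambda^{(t)}/k_t$. List all pieces in order as $\ell_1,\ell_2,\dots$

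Then $|\ell_i|\le c$. Also $\ell_i$ is $\mathcal F_i$-measurable, because every round yields at least one piece. Set $W_0=W_1=W_2=1$ and
$$W_{i+2}=W_{i+1}(1+R_i),\qquad R_i=\gamma^2\big(1+\langle\ell_i,Z_{i+1}\rangle\big)\langle\ell_i,Z_{i+2}\rangle.$$
This is a linear bet on $Z_{i+2}$. Its stakes are predictable and non-negative, and they total at most $c'=c(1+c)<1$. So $W$ is a test supermartingale for $\mathcal P_{\rm all}$.

**Delay.** We have $k_t\le1+|\lambda^{(t)}|/c$. On $\{\tau\le T\}$, (4) shows that $W$ is constant from round $T+24a/(\varepsilon\eta)+2$ onwards. This is at most $T+25a/(\varepsilon\eta)$. Call the final value $W_\infty$.

**Gain of one piece.** Given $\mathcal F_i$, the two inner products in $R_i$ are i.i.d. Let $m_i$ be their mean and $\sigma_i^2$ their variance. Then
$$\mathbb E[R_i\mid\mathcal F_i]=\gamma^2(m_i+m_i^2),\qquad\mathbb E[R_i^2\mid\mathcal F_i]\le\gamma^4(1+c)^2(m_i^2+\sigma_i^2).$$
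By Taylor's theorem, for $|w|\le c'$,
$$(1+w)^{-c}\le1-cw+\tfrac12c(1+c)(1-c')^{-2-c}w^2.$$
Therefore
$$\mathbb E[(1+R_i)^{-c}\mid\mathcal F_i]\le1-c\gamma^2\big[m_i+m_i^2-\tfrac C2(m_i^2+\sigma_i^2)\big],\qquad C=\frac{\gamma^2(1+c)^3}{(1-c')^{2+c}}.$$

As $c\le1/16$, we have $(1+c)^{-4}(1-c')^{2+c}\ge(1-4c)(1-3c)\ge\gamma$. Hence $C\le\gamma/(1+c)<1$, and the terms in $m_i^2$ can be dropped:
$$\mathbb E[(1+R_i)^{-c}\mid\mathcal F_i]\le e^{-c\gamma^2G_i},\qquad G_i=m_i-\frac{\gamma\sigma_i^2}{2(1+c)}.$$

The variable $(1+R_i)^{-c}e^{c\gamma^2G_i}$ is $\mathcal F_{i+2}$-measurable. Its running products over odd $i$ and over even $i$ are therefore two supermartingales. By Ville's inequality, outside an event of probability $2\delta/3$,
$$\log W_{N+2}\ge\gamma^2\sum_{i\le N}G_i-2L/c\quad\text{for all }N. \tag{6}$$

**Comparison with the gambler.** Sum over the pieces $i$ and the steps $j$ of one round $t$. We have $\sum_im_i=\sum_jd_j$. Independence of the blocks gives $\sum_i\sigma_i^2\le\sum_jq_j/k_t$. Also $1+|\lambda_j|\le(1+c)k_t$. By (5),
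$$\sum_iG_i\ge\sum_j\Big(d_j-\frac{\gamma q_j}{2(1+|\lambda_j|)}\Big)\ge\sum_jg_j.$$

Combine this with (6) and Lemma 9. On $\{\tau\le T\}$, outside an event of probability $\delta$,
$$\log W_\infty\ge\gamma^2(a-\log2-KL)-16L/\varepsilon\ge b.\qquad\square$$

### A.4 PROOF OF THEOREM 3

For $\ell\in[0,1)^n$, form a random set by including each $v$ independently with probability $\ell_v$. Let $q_\ell$ be its law conditioned on being an independent set of $D$. Put
$$F_\ell(z)=\sum_Iq_\ell(I)\prod_{v\in I}(1+\gamma z_v).$$

**Lemma 10.** *For $z\in[-1,1]^n$ we have $F_\ell(z)=\prod_v(1+\gamma x_vz_v)$, where $x_v$ depends only on $\ell$ and $z_1,\dots,z_{v-1}$, and*
$$\ell_v\Big(1-2\sum_{u\sim v}\ell_u\Big)_+\le x_v\le\ell_v.$$

*Proof.* Reweight $q_\ell(I)$ by $\prod_{u\in I,\,u<v}(1+\gamma z_u)$ and normalise. Let $x_v$ be the probability of $v\in I$ under this measure. The product formula follows by telescoping.

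The reweighted measure is proportional to $\prod_{u\in I}o_u$ on independent sets. Here $o_u\le2\ell_u/(1-\ell_u)$ for all $u$, and $o_v=\ell_v/(1-\ell_v)$. Under any such measure,
$$\Pr(u\in I)=\frac{o_u}{1+o_u}\,\Pr(\text{no neighbour of }u\text{ is in }I).$$
So $\Pr(u\in I)\le2\ell_u$ for every $u$. Apply the identity at $v$, with a union bound over its neighbours. □

**Construction.** Draw a uniform permutation $\sigma$. Run the gambler of §A.2 on the streams $\tilde Z_{w,t}=Z_{\sigma(w),t}$, whose laws are $\tilde Q_w=Q_{\sigma(w)}$. By exchangeability, $(\tilde Q,\tilde Z)$ has the original joint law and is independent of $\sigma$. In particular, $J$ occurs by round $T$ with probability at least $Q(\tau\le T)$.

Now let $c=\delta\varepsilon^2/96$ and $A=A(D)$. Cut round $t$ into $k_t=\max\{1,\lceil|\lambda^{(t)}|/(cA)\rceil\}$ equal pieces. Let $\ell_i$ be the $i$th piece, with the stake on label $w$ placed at vertex $\sigma(w)$. Set
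$$W_0=W_1=1,\qquad W_{i+1}=W_iF_{\ell_i}(Z_{i+1}).$$
This is a certified process. If $J$ occurs by round $T$, then by (4) the process is constant from round $T+1+3a/(\eta cA)$ onwards. That is the stated delay.

**Gain.** Condition on $\sigma$ and the stream laws. For a step $j=(w,t)$, define the neighbouring stake
$$s_j=k_t^{-1}\sum_{w':\,\sigma(w')\sim\sigma(w)}\lambda_{(w',t)}.$$

By Lemma 10, step $j$ contributes a factor $1+\gamma\omega\lambda_jZ$ to each of the $k_t$ pieces of its round. Here $Z$ is a fresh score of that stream. The weight $\omega\ge0$ is determined before $Z$ is read in vertex order, and $(1-2s_j)/k_t\le\omega\le1/k_t$.

By concavity, the logarithm of this factor is at least $\gamma\omega f(\lambda_jZ)$. By (5), conditionally on everything read before $Z$,
$$\mathbb E\,e^{-\omega f(\lambda_jZ)/K}\le1-\frac{\omega g_j}K+\frac{\omega q_j}{\varepsilon^2K^2}\le\exp\Big(-\frac{\omega(g_j-\varepsilon q_j/64)}K\Big).$$

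Let $\bar\omega_j\in[1-2s_j,1]$ be the sum of the $k_t$ weights of step $j$. By Ville's inequality, outside an event of probability $\delta/3$, if $J<\infty$ then
$$\gamma^{-1}\log W_\infty\ge\sum_{j\le J}\bar\omega_jg_j-\frac\varepsilon{64}\sum_{j\le J}q_j-KL. \tag{7}$$

**Loss from neighbours.** The means are non-negative, so (5) gives $h_j:=g_j+q_j/(2\varepsilon)\ge0$. Hence $\bar\omega_jg_j\ge g_j-2s_jh_j$.

Now condition instead on $(\tilde Q,\tilde Z)$. This fixes $J$, the stakes and every $h_j$, and it leaves $\sigma$ uniform. Two given labels are adjacent with probability $\bar d/(n-1)$, so
$$\mathbb Es_j\le cA\,\frac{\bar d}{n-1}\le c.$$
Put $\xi=\varepsilon^2/16$. By Markov's inequality, $\sum_j2s_jh_j\le\xi\sum_jh_j$ outside an event of probability $2c/\xi=\delta/3$. The right side of (7) is then at least
$$(1-\xi)\sum_jg_j-\frac{3\varepsilon}{64}\sum_jq_j-KL\ \ge\ (1-\xi)\sum_j\big(g_j-\varepsilon q_j/16\big)-KL.$$

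Finally, apply Lemma 9 conditionally on the stream laws. Outside events of total probability $\delta$, if $J<\infty$ then
$$\log W_\infty\ge\gamma(1-\xi)a-\log2-2KL\ge b.\qquad\square$$

### A.5 PROOF OF THEOREM 5

In part 1, read $A=\alpha(D)=\bar\chi=1$. In all parts these three numbers are comparable.

**Sufficiency.** We may assume that the tolerant tests are non-randomised. To arrange this, reject at the horizon exactly when the conditional probability of having rejected is at least $1/2$. This at most doubles both error probabilities.

Choose $a\to\infty$ so slowly that the level is at most $e^{-a}$ and $a^2=o(\eta AT)$. Apply Theorem 2 or Theorem 3 with $\varepsilon=1/4$ and $\delta=1/a$. Then $b\to\infty$, $\delta\to0$, and the delay is $o(T)$. This argument applies to any graph once $\eta A(D)T\to\infty$.

**Necessity in parts 1 and 2.** Suppose tests of level $\alpha_n\to0$, with $\alpha_n>0$, detect by $T'=(1+o(1))T$. Take
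$$\eta=\min\Big\{\frac12,\ \frac{\log(1/\alpha_n)}{2\bar\chi T'}\Big\}.$$
By Proposition 1, the same tests truncated at $T'$ have level $\sqrt{\alpha_n}$ for $\mathcal S_\eta$. Moreover $\eta\,\alpha(D)T\to\infty$.

**Necessity in part 3.** Under $Q$ the streams are conditionally independent given the past, with means $m_{v,t}=\mathbb E_Q[Z_{v,t}\mid\mathcal F_{t-1}]$. (Set these to $0$ on histories of probability zero.) Let the *clipped law* $S^\eta$ have conditionally independent $\pm1$ scores with means $\min(m_{v,t},\eta)$.

With $\eta$ as above, the second statement of Proposition 1 gives $S^\eta(\tau_n\le T')\le\sqrt{\alpha_n}$. The likelihood ratio of $Q$ to $S^\eta$ is
$$R=\prod_{t\le T'}\prod_v\Big(1+\frac{(m_{v,t}-\eta)_+}{1-\eta^2}\,(Z_{v,t}-\eta)\Big).$$
For every fixed $x$,
$$Q(R\le x)\le x\sqrt{\alpha_n}+Q(\tau_n>T')\to0.$$
The displayed product has expectation at most $1$ under every law in $\mathcal S_\eta$. Rejecting when it exceeds a slowly growing threshold therefore detects $Q$ under $\mathcal S_\eta$. □

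### A.6 PROOF OF THEOREM 6

Put $\kappa=\nu+\zeta$, $\rho=\rho(\beta,\kappa)$ and $T=T_r$. For $0\le u\le u_*$ with $u<\beta$, write
$$x=\sqrt{1-2u},\qquad z=\sqrt{1-\beta-u}.$$
Then $x>z>0$ and $x^2-z^2=\beta-u$.

**Part 1.** Since $\rho>0$ we have $u_*<\beta$, and we take $u=u_*$. For a small $\iota>0$, let $h=n^{-\kappa-\iota}$ and $\eta=\mu h$. Then $\bar\chi T\eta\to0$, so Proposition 1 gives $S^\eta(\tau\le T)\le\alpha+o(1)$. By Pinsker's inequality, it remains to show that $\mathrm{KL}(Q\|S^\eta)\to0$ over $T$ rounds.

Let $\pi_t$ be the posterior probability that a given stream is anomalous after $t$ rounds. It is a $Q$-martingale, and the predictive mean of that stream is $\mu\pi_{t-1}$. The divergence of a $\pm1$ law with mean $m$ from one with mean $m'$ is at most $(m-m')^2/(1-m'^2)$. The chain rule and Jensen's inequality give, for large $n$,
$$\mathrm{KL}(Q\|S^\eta)\le2nT\mu^2\,\mathbb E_Q(\pi_T-h)_+^2\le2n^{1-\beta}T\mu^2\,\mathbb E_1\big[\pi_T\mathbf 1\{\pi_T>h\}\big],$$
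where $\mathbb E_1$ is the expectation for an anomalous stream.

For any $p>0$ we have $\pi_T\mathbf 1\{\pi_T>h\}\le\pi_T^p\,h^{-(p-1)_+}$. Also $\pi_T\le2n^{-\beta}\prod_{t\le T}(1+\mu Z_{v,t})$, so
$$\mathbb E_1\pi_T^p\le(2n^{-\beta})^p\Big(\frac{(1+\mu)^{p+1}+(1-\mu)^{p+1}}2\Big)^T=n^{-p\beta+rp(p+1)+o(1)}. \tag{8}$$
Hence $\mathrm{KL}(Q\|S^\eta)\le n^{E+o(1)}$, where
$$E=1-(p+1)\beta+rp(p+1)+(\kappa+\iota)(p-1)_+.$$

Choose $p=z/(x-z)$. The sign of $p-1$ is that of $4z^2-x^2=3-4\beta-2u$. There are two cases.

- If $\beta\ge3/4$, then $u=0$ and $p\le1$.
- If $\beta<3/4$, then $p\ge1$, and either $u=\kappa$ or $p=1$.

In both cases $\kappa(p-1)_+=u(p-1)$. Moreover $\rho\,p(p+1)=xz$ and $p(\beta-u)=z(x+z)$, so
$$1-(p+1)\beta+u(p-1)+\rho\,p(p+1)=z^2-z(x+z)+xz=0.$$
Thus $E=(r-\rho)p(p+1)+\iota(p-1)_+$, which is negative for small $\iota$.

**Part 2.** We construct a tolerant test with $\eta A(D)T\to\infty$. The sufficiency argument of §A.5 then gives the certified process. Its factor $1+o(1)$ in the horizon is absorbed by starting from a slightly smaller $r>\rho$.

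If $u_*=0$, take $u=0$. Otherwise take $u\in(0,u_*)$ so close to $u_*$ that $(x-z)^2<r$. Choose $y$ with $x-z<y<\min(x,\sqrt r)$, and put $\iota=z^2-(x-y)^2>0$.

Observe $T'=T_{y^2}$ rounds without betting. Select the streams whose sums are at least $x\sqrt{2T'\log n}$. By Hoeffding's inequality, a normal stream is selected with probability at most $n^{-x^2}$. Since $\log n=o(T')$, the moderate deviation estimate for binomial tails shows that an anomalous stream is selected with probability $n^{-(x-y)^2+o(1)}$.

Let $N_0$ and $N_1$ be the numbers of normal and anomalous streams selected. Then $\mathbb EN_0\le n^{2u}$, and $N_1$ is binomial with mean $n^{u+\iota+o(1)}$. With probability tending to one, $N_0\le n^{2u+\iota/2}$ and $N_1\ge n^{u+\iota/2}$. On that event,
$$N_0+N_1\le2n^uN_1.$$

Put $\eta=\mu n^{-u}/16$. Let $M$ be the product of $1+\eta(Z_{v,t}-\eta)$ over the selected $v$ and $T'<t\le T$. Its expectation is at most $1$ under $\mathcal S_\eta$.

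We have $(1+w)^{-1}\le1-w+2w^2$ for $w\ge-1/2$. So the reciprocal of a factor whose score has mean $\theta$ has expectation at most $e^{-\eta\theta+4\eta^2}$. Given the anomalous set and the selection, on the event above,
$$\mathbb E[1/M]\le\exp\Big(-(T-T')\,\eta\,\big[\mu N_1-4\eta(N_0+N_1)\big]\Big)\le\exp\big(-(T-T')\eta\mu N_1/2\big)\to0.$$
Hence $M\to\infty$ in $Q$-probability.

Finally, if $u>0$ then $\eta A(D)T=n^{\kappa-u+o(1)}\to\infty$. If $u=0$ then $\eta A(D)T\ge\mu T/16\to\infty$. □

### A.7 PROOF OF PROPOSITION 7

A process certified for the complete graph is certified for $D$, so part 2 follows from Theorem 6.

For part 1, let $0<r<\rho(\beta,\zeta)$ and $T=T_r$. Take $\iota$, $\eta$ and $S=S^\eta$ as in §A.6, part 1, with $\kappa=\zeta$. The total variation distance between $Q$ and $S$ over $T$ rounds then tends to $0$.

**The bias within each part is small.** For a part $C$ and a round $t\le T$, let $\theta=(\theta_v)_{v\in C}$ be the clipped predictive means. Under $Q$ the variables $T^2\theta_v^2$ are independent and bounded by $(T\eta)^2=n^{-2\iota+o(1)}$. By (8) with $p=1$, their sum has mean at most
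$$|C|\,T^2\mu^2\,\mathbb E_Q\pi_T^2\le n^{\nu+2\zeta-2\beta+2r+o(1)}.$$

The hypothesis on $\nu$ lets us fix $\iota'$ with $0<\iota'<\min\{2\iota,\ 2(\beta-\zeta-r)-\nu\}$. By Chernoff's bound and a union bound, $\|\theta\|_2^2\le n^{-\iota'}/T^2$ for all $(C,t)$ with $Q$-probability tending to one. The same then holds under $S$.

Let $\psi_C(w)=\prod_{v\in C}(1+\theta_vw_v)\le e^{\langle\theta,w\rangle}$. This is the conditional density of part $C$ under $S$, relative to the uniform law $U_C$ on $\{\pm1\}^C$. Put $\Delta=1/(T\log n)$. When $\|\theta\|_2^2\le n^{-\iota'}/T^2$ and $n$ is large, Hoeffding's inequality gives
$$S(\psi_C>1+\Delta\mid\mathcal F_{t-1})\le S\big(\langle\theta,Z_t\rangle-\|\theta\|_2^2>\Delta/3\ \big|\ \mathcal F_{t-1}\big)\le\exp\Big(-\frac{n^{\iota'}}{18\log^2n}\Big).$$
So the event $\mathcal G$ that $\psi_C\le1+\Delta$ for all parts and all $t\le T$ has $S(\mathcal G)\to1$.

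**The null.** At each history, form the measure
$$\Gamma=(1+\Delta)^{-1}\bigotimes_C\big(\min\{\psi_C,1+\Delta\}\,U_C\big).$$
Its total mass $m$ is less than $1$, and each of its marginals satisfies $\Gamma_C\le U_C$. Let $P$ have the transition kernel
$$\Gamma+(1-m)\bigotimes_C\frac{U_C-\Gamma_C}{1-m}.$$

Under this kernel every part is exactly uniform. Two non-empty disjoint sets with no edge between them lie in a single part, so $P\in\mathcal P_0(D)$. Every path in $\mathcal G$ has $P$-probability at least $(1+\Delta)^{-T}$ times its $S$-probability. Therefore
$$Q(\tau\le T)\le S(\tau\le T,\ \mathcal G)+o(1)\le(1+\Delta)^T\alpha+o(1)=\alpha+o(1).\qquad\square$$
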